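\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{Uniqueness of thick layered objects from a single hologram under generic illumination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the paraxial and projection approximations, one in-line hologram is known to determine the transmission function of a compactly supported sample. We drop both approximations and ask for the refractive index itself. The model is the scalar Helmholtz equation in three dimensions with one wavenumber and one incident plane wave or Gaussian beam, and the data are intensities on an open piece of a plane. Objects are compactly supported, passive and layered: they are piecewise constant along a known axis, with an arbitrary bounded complex profile in each of finitely many layers. The number and positions of the layers are unknown, and no smallness is assumed. We prove that the hologram determines such an object among all layered objects, provided that at most one of its interfaces contains a bounded region on whose whole boundary the total field vanishes. For every fixed object, this condition holds for almost every Gaussian beam. For a fixed plane wave and fixed material densities, it holds for almost all complex material constants. The proof combines Carleman estimates with a blow-up analysis at the zeros of the field.
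\end{abstract}

\section{Introduction}\label{S1}

In-line holography records the interference between a coherent beam and the wave that a sample scatters out of it \cite{Gabor}. It needs no imaging optics and is widely used with X-rays, electrons and visible light. Two things are lost in the measurement: the detector does not see the phase, and the image has one dimension fewer than the sample. The second loss is usually accepted from the start by making the \emph{projection approximation}, which replaces the sample by a two-dimensional transmission function. This approximation fails for samples thicker than the depth of focus, inside which the wave is diffracted and scattered repeatedly. Diffraction also makes the data sensitive to depth, and there have been notable attempts to recover three-dimensional structure from one exposure \cite{Brady,Raines}. These rely on single scattering and on discretized objects.

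Maretzke \cite{Mar} proved that, in the paraxial and projection approximations, one hologram taken with a plane wave or a Gaussian beam determines the complex transmission function of any compactly supported sample. Within these approximations, stability of the linearized problem \cite{MH} and partial coherence \cite{HKM} have since been studied. The conclusions of \cite{Mar} raise the question whether uniqueness survives when the two approximations are removed. Novikov \cite{Nov} settled one half of it: for the Helmholtz equation with an incident plane wave, the intensity on an open piece of a plane determines the scattered wave. The other half is whether this one wave determines the sample.

This is the inverse medium problem with a single incident wave at a single frequency. For general media the answer is negative, and not even the support is determined \cite{DFL}. The positive results closest to ours descend from the fact that corners always scatter \cite{BPS}. They identify convex polygonal and polyhedral supports \cite{HSV,EH}. Bl{\aa}sten and Liu \cite{BL} also recover indices that are constant on the cells of a known polyhedral grid, or between nested convex polyhedra, if the total field does not vanish at the vertices. These results need a corner or edge at which the contrast is regular and non-degenerate. They do not recover an arbitrary function of two variables, as the theorem in \cite{Mar} does.

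We show that one hologram can determine any finite stack of such functions. Write $X=(x,z)\in\R^2\times\R$ and describe a sample of refractive index $n$ by its contrast $q=n^2-1$. We call $q$ a \emph{layered object} if
\begin{equation}\label{eq:layered}
q(x,z)=\sum_{j=1}^{L}q_j(x)\,\one_{(z_{j-1},z_j)}(z),\qquad z_0<z_1<\dots<z_L,
\end{equation}
with compactly supported $q_j\in L^\infty(\R^2)$ and $\im q_j\ge0$. Its \emph{interfaces} are the planes $z=z_j$ with $q_j\neq q_{j+1}$, where $q_0=q_{L+1}=0$. The class contains patterned slabs, lithographic multilayers and all voxel models. Let $u$ be the total field produced by an incident wave $p$, the \emph{probe}. We say that a plane $z=z_*$ carries a \emph{dark contour} if $u(\cdot,z_*)$ vanishes on the whole boundary of some nonempty bounded open subset of $\R^2$. Isolated zeros, such as phase vortices crossing the plane, do not form a dark contour. Our main result is the following.

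\begin{theorem}\label{thm:1}
Fix a wavenumber $k>0$. Let $q,\tilde q$ be layered objects with total fields $u,\tilde u$ for the same probe $p$. Assume that at most one interface of $q$ carries a dark contour of $u$. Then $q=\tilde q$ in each of the following cases.
\begin{enumerate}
\item[(a)] The probe is a plane wave or a Gaussian beam \eqref{eq:beam}, both supports lie in the same open half-space bounded by a plane $E$, and $|u|=|\tilde u|$ on a nonempty open subset of $E$.
\item[(b)] The probe is any nonzero entire solution of $\Delta p+k^2p=0$, and $u-p$ and $\tilde u-p$ have the same far-field pattern.
\end{enumerate}
\end{theorem}

The hypothesis concerns only the true object $q$. The competitor $\tilde q$ may have any number of layers at any heights. For every $q$, the hypothesis holds for almost every Gaussian beam (Corollary~\ref{cor:beam}). To our knowledge, no earlier uniqueness theorem for one incident wave at one frequency covers even a single slab with an arbitrary bounded profile.

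The proof starts at the lowest height at which two objects differ. There the difference of the fields has zero Cauchy data and solves an equation with a source $W(x)u(x,z)$. Where $u\ne0$, we use a one-sided variant of the method of Bukhgeim and Klibanov \cite{BK}; for its elliptic version see \cite[Section 3.4]{Kli}. However, the height in question need not be an interface of $q$, and then nothing is assumed about the zeros of $u$. Most of the work goes into continuing the identity $W=0$ across zero curves of arbitrary order in such a plane.

Section~\ref{S2} describes the model and the consequences of Theorem~\ref{thm:1}. Section~\ref{S3} collects the tools, and Section~\ref{S4} contains the proofs.

\section{Physical problem}\label{S2}

The total field of an object $q$ under a probe $p$ solves
\begin{equation}\label{eq:helm}
\Delta u+k^2(1+q)u=0\quad\text{in }\R^3,
\end{equation}
where $u-p$ satisfies the Sommerfeld radiation condition. Equivalently,
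\begin{equation}\label{eq:LS}
u=p+Tu,\qquad Tf:=k^2\,g*(qf),\qquad g(X):=\frac{\E^{\I k|X|}}{4\pi|X|}.
\end{equation}
Since $\im q\geq0$, Rellich's lemma, unique continuation and the Fredholm alternative show that $I-T$ is invertible on $L^2(B)$ and on $C(\overline B)$ for every ball $B$ containing the support \cite[Chapter 8]{CK}. The field lies in $C^1\cap H^2_{\rm loc}$, and $u\not\equiv0$ if $p\not\equiv0$. The model includes back-reflection, evanescent waves and scattering of all orders.

We use plane waves $p(X)=\E^{\I k\theta\cdot X}$ with $\theta\in\mathbb S^2$, and the \emph{Gaussian beams}
\begin{equation}\label{eq:beam}
p_\zeta(X)=\frac1{4\pi}\int_{\mathbb S^2}\E^{\I k\omega\cdot(X-\zeta)}\D\omega=\frac{\sin k\varrho}{k\varrho},\qquad \varrho^2=(X-\zeta)\cdot(X-\zeta),\quad\zeta\in\C^3 .
\end{equation}
These are the exact counterparts of paraxial Gaussian beams \cite{Des,SS}. For $\zeta=X_0+\I b\theta$ with $kb\gg1$, the beam has focus $X_0$, direction $\theta$ and Rayleigh length $b$. Neither the beam nor the detector plane $E$ has to be aligned with the layers.

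We say that a layered object $q$ is \emph{determined by its hologram} if the conditions in Theorem~\ref{thm:1}(a) force $\tilde q=q$, for every layered $\tilde q$ and every choice of the detector.

\begin{cor}[Uniqueness for Gaussian beams]\label{cor:beam}
Let $k>0$ and let $q$ be any layered object. For Lebesgue-almost every $\zeta\in\C^3$, the object is determined by its hologram under the probe $p_\zeta$.
\end{cor}

For a fixed plane wave we vary the materials instead. A sample made of $m$ substances with densities $\rho_j$ has contrast $\sum\lambda_j\rho_j$, where $\lambda_j$ encodes the refraction and absorption of the $j$th substance.

\begin{cor}[Uniqueness for plane waves]\label{cor:plane}
Fix $k>0$ and an incident plane wave.
\begin{enumerate}
\item[(i)] Let $\rho_1,\dots,\rho_m\geq0$ be of the form \eqref{eq:layered}. For almost every $\lambda\in\C^m$ with all $\im\lambda_j>0$, the object $\sum\lambda_j\rho_j$ is determined by its hologram.
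\item[(ii)] Every layered object that is supported in a ball of radius $R$ and satisfies $k^2R^2\|q\|_\infty<1$ is determined by its hologram.
\end{enumerate}
\end{cor}

The competitors in Corollary~\ref{cor:plane} are arbitrary layered objects, so neither the densities nor the bound in (ii) have to be known. Both corollaries are proved in Section~\ref{S4}. Since $q$ itself is recovered, the phase-wrapping ambiguity of the projection model \cite{Mar} does not arise. The empty object has no interfaces, which gives a statement without exceptional cases.

\begin{cor}[Layered objects always scatter]\label{cor:scatter}
A nonzero layered object produces a nonzero far-field pattern for every $k>0$ and every nonzero entire probe.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:1}(b) with $q=0$.
\end{proof}

We close with two remarks on the assumptions. First, a standard construction shows that some restriction on the competitors is necessary. Suppose that $u\ne0$ and $\im q\geq c>0$ on a closed ball, and let $\varphi\neq0$ be a small test function supported in it. Setting $\tilde u=u+\varphi$ and $\tilde q=-1-\Delta\tilde u/(k^2\tilde u)$ in this ball gives a different passive object with the same exterior field. Second, dark contours do occur: a rotationally symmetric medium can produce a circle of zeros in a plane $z=\mathrm{const}$ \cite[Theorem 3.1]{DFL}. It therefore matters that Theorem~\ref{thm:1} restricts them on finitely many planes only.

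\section{Mathematical preliminaries}\label{S3}

We write $B_r$ for the ball of radius $r$ about $0\in\R^3$, $\|\cdot\|$ for the norm of $L^2(\R^3)$, and $e_1,e_2$ for the lateral unit vectors. Solutions are understood in $H^2_{\rm loc}$. If $|\Delta v|\le M|v|+S$ in $B_r$, with constants $M,S$ and $r\le1$, then $v\in C^1$ and
\begin{equation}\label{eq:interior}
\sup_{B_{r/2}}\big(|v|+r|\nabla v|\big)\le C_M\big(r^{-3/2}\|v\|_{L^2(B_r)}+r^2S\big)
\end{equation}
by interior regularity. If $\Delta v=V(x)v$ with $V$ bounded and independent of $z$, then $\partial_zv$ solves the same equation. Applying \eqref{eq:interior} $j$ times on balls of radius $r/j$ gives
\begin{equation}\label{eq:zder}
\sup_{B_r}|\partial_z^jv|\le j!\,(C/r)^j\sup_{B_{2r}}|v| .
\end{equation}
In particular $v$ is analytic in $z$. We also use the classical description of zeros.

\begin{theorem}[Local structure of solutions \cite{Aron,CF}]\label{thm:local}
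Let $v\not\equiv0$ satisfy $|\Delta v|\le M|v|$ in a domain of $\R^3$. At each point $X_0$ there is a largest integer $N$, the \emph{order}, with $v=O(|X-X_0|^N)$. For every $N$ and every compact subset $Q$ of the domain there is a constant $C$ with the following property. If the order at $X_0\in Q$ is at least $N$, then
\begin{equation}\label{eq:expansion}
|v(X)-P(X-X_0)|\le C|X-X_0|^{N+1}\qquad(X\in Q)
\end{equation}
for a homogeneous harmonic polynomial $P$ of degree $N$ with coefficients bounded by $C$. It is nonzero exactly if the order equals $N$.
\end{theorem}

The first statement is strong unique continuation. The uniform bound follows by induction on $N$ from the lemma in \cite{CF} by which $|\Delta v|\le C|X|^{N-1/2}$ implies that $v$ is a harmonic polynomial up to $O(|X|^{N+3/2})$, with uniform constants. By \eqref{eq:expansion}, the order is upper semicontinuous. Moreover, the zero set of $v$ has no density points and hence has measure zero.

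The next lemma says that a solution which vanishes on a cone is as small as its source allows.

\begin{lemma}[Decay at the tip of a cone]\label{lem:decay}
Let $\sigma>0$ be nondecreasing on $(0,s_0]$ with $\sigma(s)\le A\sigma(s/2)$. Let $v$ satisfy $|v|\le\sigma(s_0)$ in $B_{s_0}$ and vanish on the cone $\{x_1<-|X|/2\}$. If $|\Delta v|\le M|v|+\sigma(s)$ in $B_s$ for all $s\le s_0$, then
\[
\sup_{B_s}|v|\le C s^2\sigma(s)\qquad(0<s\le s_0),
\]
where $C$ depends only on $A$, $M$ and $s_0$.
\end{lemma}
\begin{proof}
Put $m(s)=\sup_{B_s}|v|$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that all functions vanishing on the cone satisfy
\[
m(s/2)\le\varepsilon m(s)+C_\varepsilon s^2\|\Delta v\|_{L^\infty(B_s)}.
\]
Otherwise, after scaling to $s=1$, there would be a sequence with $m(1/2)=1$, $m(1)\le1/\varepsilon$ and $\Delta v\to0$ uniformly. By \eqref{eq:interior}, a subsequence would converge to a nonzero harmonic function vanishing on the cone.

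Take $\varepsilon=1/(16A)$ and $s_1\le s_0$ with $C_\varepsilon Ms_1^2\le\varepsilon$. Then $b(s)=m(s)/(s^2\sigma(s))$ satisfies $b(s/2)\le b(s)/2+4AC_\varepsilon$ for $s\le s_1$. It is bounded on $[s_1/2,s_0]$ in terms of $A,M,s_0$, and the claim follows by iteration.
\end{proof}

We need a Carleman estimate whose weight may blow up on a hypersurface. The proof is the usual integration by parts. Let
\[
\phi(X)=-x_1+\tfrac{\Lambda}{2}x_1^2-x_2^2-z^2 .
\]

\begin{lemma}[Carleman estimates]\label{lem:carleman}
There are absolute constants $\varepsilon,\Lambda,\rho_0,\tau_0,a_0,C>0$, with $\rho_0\le\min(1/2,1/\Lambda)$, such that the following holds for $\tau\geq\tau_0$ and all $v\in H^2$ with compact support in $B_{\rho_0}$.
\begin{enumerate}
\item[(i)] The function $f=\E^{\tau\phi}v$ satisfies
\[
\tau^3\|f\|^2+\|\partial_zf(\cdot,0)\|^2_{L^2(\R^2)}\le C\|\E^{\tau\phi}\Delta v\|^2 .
\]
\item[(ii)] Let $d>0$ be of class $C^2$ near the support of $v$, with $|\nabla d-e_1|+d|\nabla^2d|\le\varepsilon$. For $a\geq a_0$, the function $f=d^{-a}\E^{\tau\phi}v$ satisfies
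\[
a^3\|d^{-2}f\|^2+a\|d^{-1}\nabla f\|^2\le C\|d^{-a}\E^{\tau\phi}\Delta v\|^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varepsilon$ be small, $\Lambda=2/\varepsilon$ and $\rho_0=\varepsilon/\Lambda$. Put
\[
\Psi=\tau\phi-a\log d,\qquad\beta=\tau+a/d,\qquad\kappa=\Lambda\tau+a/d^2 .
\]
In case (i), all terms containing $a$ are omitted. Then $\nabla\Psi=-\beta(e_1+O(\varepsilon))$ and $\Psi''=\kappa(e_1\otimes e_1+O(\varepsilon))$. With $f=\E^\Psi v$ we have
\[
\E^\Psi\Delta v=\mathcal Sf+\mathcal Tf+(2\kappa-\Delta\Psi)f,\qquad\mathcal S=\Delta+|\nabla\Psi|^2,\quad\mathcal T=-2\nabla\Psi\cdot\nabla-2\kappa .
\]
Integration by parts gives
\begin{align*}
\re\langle\mathcal Sf,\mathcal Tf\rangle=\int\Big(&2\Psi''(\nabla f,\nabla\bar f)+(2\kappa-\Delta\Psi)|\nabla f|^2+2\re\big(\bar f\,\nabla\kappa\cdot\nabla f\big)\\
&+\big[2\Psi''(\nabla\Psi,\nabla\Psi)-(2\kappa-\Delta\Psi)|\nabla\Psi|^2\big]|f|^2\Big).
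\end{align*}
Here $2\kappa-\Delta\Psi=\kappa(1+O(\varepsilon))$, the square bracket equals $\kappa\beta^2(1+O(\varepsilon))$, and $|\nabla\kappa|\le3\kappa\beta/a$. For small $\varepsilon$ and large $a_0$, the right side is therefore at least $\frac12\int\kappa(|\nabla f|^2+\beta^2|f|^2)$. The left side is at most $\frac14\|\mathcal Sf+\mathcal Tf\|^2$. Since $\kappa/\beta^2\le\Lambda/\tau+1/a$, the term $(2\kappa-\Delta\Psi)f$ can be absorbed, and
\[
\int\kappa\big(|\nabla f|^2+\beta^2|f|^2\big)\le C\|\E^\Psi\Delta v\|^2 .
\]
This proves (ii) and the bound for $\|f\|$ in (i). In case (i) it also gives $\|\partial_zf\|\le C\tau^{-1/2}\|\E^{\tau\phi}\Delta v\|$ and $\|\partial_z^2f\|\le\|\Delta f\|\le C\tau^{1/2}\|\E^{\tau\phi}\Delta v\|$. The trace term is at most $2\|\partial_zf\|\,\|\partial_z^2f\|$.
\end{proof}

We apply the lemma to functions supported in
\[
\Pi:=\{X:\ x_1\geq-x_2^2/4\}.
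\]
Since $\Lambda\rho_0\le1$, we have $\phi<0$ on $\Pi\cap\overline{B}_{\rho_0}\setminus\{0\}$. By a \emph{cutoff} we mean a function $\chi=\chi_1(x)\chi_2(z)\in C_c^\infty(B_{\rho_0})$ with $0\le\chi_j\le1$ and $\chi_j=1$ near $0$. For each cutoff there is $c>0$ with $\phi\le-c$ on $\Pi\cap\operatorname{supp}\nabla\chi$. Terms containing derivatives of $\chi$ thus contribute $O(\E^{-c\tau})$ to the weighted norms. A first consequence is the familiar H\"older estimate for the Cauchy problem.

\begin{lemma}[Propagation of smallness]\label{lem:holder}
There is an absolute constant $\rho_1>0$ with the following property. If $v$ vanishes outside $\Pi$ and satisfies $|v|\le A$ and $|\Delta v|\le M|v|+S$ in $B_1$, with $0<S\le A$, then $|v|\le C_M\sqrt{AS}$ in $B_{\rho_1}$.
\end{lemma}
\begin{proof}
Fix a cutoff. Lemma~\ref{lem:carleman}(i) and \eqref{eq:interior} give $\|\E^{\tau\phi}\chi v\|\le C(S+A\E^{-c\tau})$ for $\tau\geq\tau_1(M)$. Choose $\rho_1$ so that $\chi=1$ and $\phi\geq-c/2$ in $B_{2\rho_1}$. Taking $\tau=\tau_1+c^{-1}\log(A/S)$ yields $\|v\|_{L^2(B_{2\rho_1})}\le C\sqrt{AS}$. Now use \eqref{eq:interior}.
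\end{proof}

The following system arises when a zero curve of order $N$ is magnified. Its rigidity allows us to cross such curves.

\begin{lemma}[Rigidity of the model system]\label{lem:model}
Let $N\geq2$, $J=\lfloor N/2\rfloor$ and $c_j=(-1)^jN!/(N-2j)!$. Let $W,y_1,\dots,y_J$ be measurable, polynomially bounded functions on $\R^2$ that vanish for $x_1<0$, and put $y_0=y_{J+1}=0$. If
\begin{equation}\label{eq:model}
\Delta y_j+y_{j+1}=c_j\,x_1^{N-2j}\,W\qquad(0\le j\le J),
\end{equation}
then all these functions vanish.
\end{lemma}
\begin{proof}
Convolve in $x_2$ with a Schwartz function $\psi$ whose Fourier transform has compact support. Since $\psi$ is arbitrary, it suffices to treat the convolved functions. They are functions of $t=x_1$ with values in a Banach space, consisting of the continuous functions of $x_2$ with a fixed polynomial growth and with spectrum in $\operatorname{supp}\hat\psi$. On this space $\partial_2^2$ is bounded.

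By \eqref{eq:model}, the $y_j$ are of class $C^{1,1}$ in $t$, with zero Cauchy data at $t=0$. For $t>0$ they are $C^2$, because $W=t^{-N}y_1$. As $W$ is bounded near $t=0$, Gronwall's inequality gives $\|y_j\|+t\|y_j'\|\le Ct^{N+2-2j}$ for $t\le1$, successively for $j=J,\dots,1$. The vector
\[
\mathbf y=\big(t^{2j-2-N}y_j,\ t^{2j-1-N}y_j'\big)_{1\le j\le J}
\]
is thus bounded as $t\to0$. It satisfies
\begin{equation}\label{eq:fuchs}
t\,\mathbf y'=\mathcal A\mathbf y+t^2\mathcal B\mathbf y
\end{equation}
with a constant $2J\times2J$ matrix $\mathcal A$ and a bounded operator $\mathcal B$ coming from $\partial_2^2$.

We claim that every eigenvalue $\alpha$ of $\mathcal A$ has negative real part. An eigenvector gives a nontrivial solution $y_j=b_jt^{\alpha+N+2-2j}$, $W=b_1t^\alpha$ of the scalar recursion $y_{j+1}=c_jt^{N-2j}W-y_j''$ with $y_0=y_{J+1}=0$. The recursion forces $b_1\neq0$ and
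\[
\sum_{j=0}^J(-\partial_t^2)^{J-j}\big(c_jt^{N-2j+\alpha}\big)=0 .
\]
If $\re\alpha\geq0$, this means that
\[
0=\sum_{j=0}^J\frac{N!}{(N-2j)!}\,\Gamma(\alpha+N-2j+1)=\frac{\Gamma(\alpha+N+2)}{2}\int_0^1s^\alpha\big(1+(2s-1)^N\big)\D s .
\]
The second equality follows from the beta integral and $1+(2s-1)^N=2\sum_j\binom N{2j}s^{N-2j}(1-s)^{2j}$.

The polynomial $H(s)=s(1+(2s-1)^N)$ is strictly increasing on $[0,1]$. This is clear for $s\geq1/2$. For $b=1-2s\in(0,1]$ the binomial theorem gives
\[
H'(s)\geq1-b^N-N(1-b)b^{N-1}\geq0 .
\]
The last integral equals $\int_0^\infty\E^{-\I r\im\alpha}\,\E^{-r\re\alpha}H(\E^{-r})\D r$, where $\E^{-r\re\alpha}H(\E^{-r})$ is positive, integrable and strictly decreasing. The integral is therefore positive if $\alpha$ is real. Otherwise its imaginary part is nonzero, as one sees by pairing consecutive half-periods of the sine. This contradiction proves the claim.

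Consequently $r^{\mathcal A}$ is bounded for $r\geq1$ and tends to zero as $r\to\infty$. Variation of constants in \eqref{eq:fuchs}, with the initial point tending to $0$, gives $\mathbf y(t)=\int_0^t(t/s)^{\mathcal A}\,s\,\mathcal B\mathbf y(s)\D s$. Hence $\mathbf y=0$ by Gronwall's inequality.
\end{proof}

Finally, a holomorphic parameter removes dark contours almost surely.

\begin{lemma}[Generic zero sets]\label{lem:generic}
Let $O\subset\C^m$ be a domain, and let $\zeta\mapsto F(\cdot,\zeta)$ be holomorphic from $O$ into $C^1(\overline G)$ for every disc $G\subset\R^2$. If $F(x,\cdot)\not\equiv0$ for every $x\in\R^2$, then $F(\cdot,\zeta)$ has at most countably many zeros for almost every $\zeta\in O$.
\end{lemma}
\begin{proof}
Each zero of $F$ has finite order in $\zeta$. It therefore lies in one of the countably many sets $\{\partial_\zeta^\alpha F=0,\ \nabla_\zeta\partial_\zeta^\alpha F\neq0\}$. These are $C^1$ submanifolds of $\R^2\times O$ of real dimension $2m$. By Sard's theorem for $C^1$ maps in equal dimensions, almost every $\zeta$ is a regular value of all their projections to $O$. Over such a $\zeta$ each fibre is discrete.
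\end{proof}

\section{Proof of the main results}\label{S4}

We first recover the phase. For plane waves this is due to Novikov \cite{Nov}. We repeat the argument because it adapts to Gaussian beams.

\begin{lemma}[Phase retrieval]\label{lem:phase}
In both cases of Theorem~\ref{thm:1}, the difference $w:=\tilde u-u$ has compact support.
\end{lemma}
\begin{proof}
In case (b) this is Rellich's lemma. In case (a), analyticity gives $\re\big(w\,\overline{(u+\tilde u)}\big)=|\tilde u|^2-|u|^2=0$ on all of $E$. Suppose that $w(X_*)\neq0$ for some $X_*\in E$. Consider a ray $X_*+r\omega$ in $E$, with $\omega\neq\theta$ in the plane wave case. By analyticity and the convergent Atkinson--Wilcox expansion \cite{Wil},
\[
w=\E^{\I kr}r^{-j}\big(b+O(1/r)\big)\qquad\text{for some }j\geq1\text{ and }b\neq0 .
\]
For a plane wave it follows that $\re\big(b\,\overline{p(X_*)}\,\E^{\I kr(1-\theta\cdot\omega)}\big)\to0$, which is impossible. For a Gaussian beam we have $\varrho=r+\omega\cdot(X_*-\zeta)+O(1/r)$, so that
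\[
r\,(u+\tilde u)=b_+\E^{\I kr}+b_-\E^{-\I kr}+O(1/r),\qquad b_-=\tfrac{\I}{k}\,\E^{-\I k\omega\cdot(X_*-\zeta)}\neq0 .
\]
Then $\re\big(b\bar b_++b\bar b_-\E^{2\I kr}\big)\to0$, which is again impossible.

Thus $w=0$ on $E$. Its odd reflection from the empty half-space is an entire radiating solution and hence vanishes. By analyticity, $w=0$ outside a ball containing both supports.
\end{proof}

From now on, suppose that $q\neq\tilde q$. After a translation, $q=\tilde q$ for $z<0$, both objects are independent of $z$ in each of the slabs $-\ell<z<0$ and $0<z<\ell$, and they differ in the upper one. Let $V(x)$ and $\tilde V(x)$ be the values of $-k^2(1+q)$ and $-k^2(1+\tilde q)$ in the upper slab, and put $W=\tilde V-V\neq0$. Unique continuation gives $w=0$ for $z\le0$, so that
\begin{equation}\label{eq:w}
\Delta w=\tilde V(x)\,w+\one_{z>0}\,W(x)\,u\qquad(z<\ell).
\end{equation}
Let $Z$ be the closure of the bounded open set $\{x:\ w(x,\cdot)\not\equiv0\text{ on }(0,\ell)\}$, and put
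\[
\Omega=\R^2\setminus Z,\qquad D=\operatorname{int}Z,\qquad\Sigma=\partial D=\partial\Omega .
\]
Since $u\neq0$ almost everywhere, \eqref{eq:w} shows that $W=0$ in $\Omega$. Hence $D$ and $\Sigma$ are nonempty. Moreover,
\begin{equation}\label{eq:star}
W\text{ does not vanish almost everywhere on any disc that meets }\Sigma .
\end{equation}
Indeed, over such a disc $w$ would solve $\Delta w=\tilde Vw$ and vanish on an open set, so the disc would lie in $\Omega$.

We shall freely apply rigid motions in $x$ and magnifications in $X$. The latter only rescale $\ell$ and multiply $V,\tilde V,W$ by a constant. Call $\xi\in\Sigma$ a \emph{contact point} if it lies on the boundary of a disc contained in $\Omega$. Contact points are dense in $\Sigma$, since every point of $Z$ nearest to a point of $\Omega$ is one. At a contact point we can choose coordinates such that $\xi=0$ and $(Z\times\R)\cap B_1\subset\Pi$. This inclusion persists under further magnification.

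\begin{lemma}[The set $\Sigma$ is dark]\label{lem:dark}
Let $G\subset\R^2$ be open and $h>0$. On $G\times(-h,h)$, let $U\in C^1$ and $Y\in H^2_{\rm loc}$ satisfy $\Delta Y=\tilde VY+\one_{z>0}WU$. Suppose that $Y$ vanishes for $z<0$ and for $x\in\Omega$. Then $U(\cdot,0)=0$ on $\Sigma\cap G$.
\end{lemma}
\begin{proof}
Otherwise $U(\cdot,0)\neq0$ at a contact point, which we normalize as above. Differentiation gives
\[
\Delta\partial_zY=\tilde V\partial_zY+\one_{z>0}W\partial_zU+WU(\cdot,0)\otimes\delta_0 .
\]
For the odd function $v(x,z)=(\partial_zY)(x,z)-(\partial_zY)(x,-z)$ the surface terms cancel:
\[
\Delta v=\tilde Vv+\operatorname{sgn}(z)\,W(x)\,(\partial_zU)(x,|z|).
\]
Hence $v\in H^2_{\rm loc}$. Since $\partial_zY=\one_{z>0}v$, comparing the two equations gives $\partial_zv(\cdot,0)=WU(\cdot,0)$.

Take a cutoff with small support, on which $U$ is bounded away from zero, and put $\NN=\|\E^{\tau\phi(\cdot,0)}\chi_1W\|_{L^2(\R^2)}$. Lemma~\ref{lem:carleman}(i) and $\int\E^{-2\tau z^2}\D z\le C\tau^{-1/2}$ give
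\[
\tau^3\|\E^{\tau\phi}\chi v\|^2+\NN^2\le C\|\E^{\tau\phi}\chi v\|^2+C\tau^{-1/2}\NN^2+C\E^{-2c\tau}.
\]
Thus $\NN\le C\E^{-c\tau}$ for large $\tau$. As $\phi(0)=0$, this forces $W=0$ near $0$, contrary to \eqref{eq:star}.
\end{proof}

Applied to $(u,w)$, the lemma shows that the plane $z=0$ carries a dark contour. It remains to prove that this plane is an interface of $q$. In the next three lemmas we assume that it is not, so that
\begin{equation}\label{eq:nointerface}
\Delta u=V(x)\,u\qquad\text{for }|z|<\ell .
\end{equation}

\begin{lemma}[Continuation across the plane]\label{lem:even}
Assume \eqref{eq:nointerface}. There are a disc $G$ meeting $\Sigma$, a number $h>0$, and functions $U\not\equiv0$ and $Y$ on $G\times(-h,h)$, even in $z$ and with each $z$-derivative bounded, such that
\begin{equation}\label{eq:UY}
\Delta U=VU,\qquad\Delta Y=\tilde VY+WU,\qquad Y(\cdot,0)=0,\qquad Y=0\ \text{ for }x\in\Omega .
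\end{equation}
\end{lemma}
\begin{proof}
Normalize coordinates at a contact point. For small $r$, consider the ball of radius $r$ about $(x,z)=(0,2r)$. Applying \eqref{eq:zder} to $u$ and $\tilde u$ in the upper slab, and to $u$ in the double slab, we find in this ball
\[
|\partial_z^jw|\le C\,j!\,(C_1/r)^j,\qquad|\partial_z^ju|\le C\,j!\,C_2^{\,j},
\]
with constants independent of $j$ and $r$. We also have $\Delta\partial_z^jw=\tilde V\partial_z^jw+W\partial_z^ju$ there. Rescale the ball to unit size and apply Lemma~\ref{lem:holder}. This gives
\[
|\partial_z^jw(x,2r)|\le C\,j!\,(C_1C_2/r)^{j/2}\qquad\text{for }x\in G:=\{|x|<\rho_1r\}.
\]
The Taylor series of $w(x,\cdot)$ about $z=2r$ thus has radius of convergence at least $\sqrt{r/(C_1C_2)}$. Fix $r$ so small that this exceeds $4r$, and put $h=r$.

The sum $\hat w$ of the series agrees with $w$ for $0<z<h$, because $w$ is analytic in $z$ in the upper slab. So $\hat w=\partial_z\hat w=0$ at $z=0$, and $\hat w=0$ for $x\in\Omega$. Testing with functions of $x$ and continuing analytically in $z$, we obtain $\Delta\hat w=\tilde V\hat w+Wu$ on $G\times(-h,h)$.

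Now the even parts of $(u,\hat w)$ satisfy \eqref{eq:UY}, and so do the even parts of $(\partial_zu,\partial_z\hat w)$. For at least one of these pairs $U\not\equiv0$, since otherwise $u$ would vanish on an open set.
\end{proof}

Put $U_j=\partial_z^{2j}U(\cdot,0)$ and $Y_j=\partial_z^{2j}Y(\cdot,0)$. Then
\begin{equation}\label{eq:chain}
\Delta Y_j+Y_{j+1}=\tilde VY_j+WU_j\quad(j\geq0),\qquad Y_0=0,\qquad Y_1=WU_0 .
\end{equation}
Lemma~\ref{lem:dark}, applied to $(U,\one_{z>0}Y)$, gives $U_0=0$ on $\Sigma\cap G$. The next step follows the usual analysis of singular sets of elliptic equations \cite{CF,Han}.

\begin{lemma}[A regular piece of $\Sigma$]\label{lem:curve}
After a change of coordinates and multiplication of $(U,Y)$ by a constant, the following holds near $0\in\Sigma\cap G$ for some $N\geq1$.
\begin{enumerate}
\item[(i)] $D=\{x_1>\gamma(x_2)\}$ and $\Omega=\{x_1<\gamma(x_2)\}$, where $|\gamma(x_2)|\le x_2^2/4$ and the Lipschitz constant of $\gamma$ on $[-\rho,\rho]$ is $O(\rho)$.
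\item[(ii)] $U(\xi+x,z)=P_\xi(X)+O(|X|^{N+1})$ uniformly for $\xi\in\Sigma$. Here $P_\xi$ is homogeneous of degree $N$, and $P_\xi\to P_0=\re(x_1+\I z)^N$ as $\xi\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N\geq1$ be the smallest order of $U$ on $(\Sigma\cap G)\times\{0\}$, and move a point of that order to the origin. By semicontinuity, all nearby points $\xi\in\Sigma$ have order $N$. Theorem~\ref{thm:local} gives the expansion in (ii), with $P_\xi$ nonzero, harmonic and even in $z$.

For distinct $\xi,\eta\in\Sigma$ near $0$, put $s=|\eta-\xi|$ and $e=(\eta-\xi)/s$. Evaluating both expansions at $(\eta,0)+sX$ shows that $P_\xi(X+e)-P_\eta(X)=O(s)$ for $|X|\le1$. The homogeneous parts of degrees $N$ and $N-1$ give $P_\xi-P_\eta=O(s)$ and $\partial_eP_\xi=O(s)$. Hence
\begin{equation}\label{eq:chord}
\partial_eP_0=O(|\xi|+|\eta|).
\end{equation}
The linear map $e\mapsto\partial_eP_0$ on $\R^2$ is not zero, because an even harmonic function of $z$ alone is constant. On the other hand, $0$ is not isolated in $\Sigma$, because every punctured disc about it is connected and meets both $\Omega$ and $D$. By \eqref{eq:chord}, the kernel of the map is therefore a line. We rotate it to $\R e_2$. Then $P_0$ is a multiple of $\re(x_1+\I z)^N$, and \eqref{eq:chord} reads $e\cdot e_1=O(|\xi|+|\eta|)$.

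In a small square about $0$, the set $\Sigma$ thus lies in the graph $x_1=\gamma(x_2)$ of a $\frac12$-Lipschitz function with $\gamma(0)=0$. Each side of the graph is connected and lies in $\Omega$ or in $D$. Both sets occur, so $\Sigma$ is the whole graph. The chord estimate gives the Lipschitz bound and $\gamma=O(x_2^2)$. A reflection in $x_1$, a magnification and a constant factor complete the normalization.
\end{proof}

Put $J=\lfloor N/2\rfloor$, $t(x)=x_1-\gamma(x_2)$ and $\pi(x)=x-t(x)e_1\in\Sigma$. By Lemma~\ref{lem:curve} and \eqref{eq:zder}, for $x\in D$ and $\xi\in\Sigma$ near $0$,
\begin{equation}\label{eq:Ubounds}
|U_0(x)|\geq\tfrac12t(x)^N,\qquad|U_j(x)|\le C|x-\xi|^{N-2j}\quad(0\le j\le J).
\end{equation}
In particular, $W=Y_1/U_0$ is continuous in $D$ near $0$. We now show that it vanishes to infinite order on $\Sigma$. The choice of scales follows the blow-up method of \cite{Sim,Ser}.

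\begin{lemma}[Flatness]\label{lem:flat}
For every $K\geq1$ there is a neighbourhood of $0$ in which $|W|\le C\,t^K$ on $D$.
\end{lemma}
\begin{proof}
Otherwise there are points $x^\nu\to0$ in $D$ with $|W(x^\nu)|\geq\nu\,t(x^\nu)^K$. Let $m_\nu(r)$ be the essential supremum of $|W|$ on the disc of radius $r$ about $\pi(x^\nu)$. Choose $r_\nu\geq t(x^\nu)$ at which $r^{-K}m_\nu(r)$ is at least half its supremum over $r\geq t(x^\nu)$. Then $\mu_\nu:=m_\nu(r_\nu)\geq\nu r_\nu^K/2$, so $r_\nu\to0$.

In the disc of radius $r_\nu$, pick $\bar x^\nu\in D$ with $|W(\bar x^\nu)|\geq\mu_\nu/2$. Put $\delta_\nu=t(\bar x^\nu)\le2r_\nu$ and $\xi_\nu=\pi(\bar x^\nu)$. Since $|\xi_\nu-\pi(x^\nu)|\le3r_\nu$, we have
\[
|W(x)|\le C\sigma_\nu(s)\quad\text{for }|x-\xi_\nu|\le s,\qquad\sigma_\nu(s):=\mu_\nu(1+s/\delta_\nu)^K .
\]
Constants are independent of $\nu$ throughout, and $\sigma_\nu(s_0)\to\infty$ for fixed $s_0>0$.

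We use Lemma~\ref{lem:decay} with centre $(\xi_\nu,0)$ and a small fixed $s_0$. Its cone lies over $\Omega$. The function $v=\partial_z^{2J+2}Y$ satisfies $|\Delta v|\le C(|v|+|W|)$, which gives the first bound below. The second follows for $j=J,\dots,1$ in turn from \eqref{eq:chain} and \eqref{eq:Ubounds}, if $Y_j$ is regarded as a function of $X$. For $|x-\xi_\nu|<s\le s_0$,
\begin{equation}\label{eq:Ybounds}
|Y_{J+1}|\le Cs^2\sigma_\nu(s),\qquad|Y_j|\le Cs^{N+2-2j}\sigma_\nu(s)\quad(1\le j\le J).
\end{equation}
Define
\[
W^\nu(x)=\frac{W(\xi_\nu+\delta_\nu x)}{\mu_\nu},\qquad Y_j^\nu(x)=\frac{Y_j(\xi_\nu+\delta_\nu x)}{\mu_\nu\delta_\nu^{N+2-2j}},\qquad U_j^\nu(x)=\frac{U_j(\xi_\nu+\delta_\nu x)}{\delta_\nu^{N-2j}} .
\]
These functions satisfy
\[
\Delta Y_j^\nu+Y_{j+1}^\nu=\delta_\nu^2\,\tilde V(\xi_\nu+\delta_\nu\,\cdot)\,Y_j^\nu+W^\nu U_j^\nu,\qquad|Y_1^\nu(e_1)|\geq\tfrac14 .
\]
Because $N-2J\le1$, \eqref{eq:Ybounds} shows that $Y^\nu_{J+1}\to0$ locally uniformly. For $N=1$ this is already a contradiction.

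Let $N\geq2$. The rescaled functions $\delta_\nu^{-N}U((\xi_\nu,0)+\delta_\nu X)$ converge locally uniformly to $P_0$. By \eqref{eq:zder} and interpolation, their $z$-derivatives converge as well. Hence $U_j^\nu\to c_jx_1^{N-2j}$ for $j\le J$. The functions $W^\nu$ and $Y_j^\nu$ obey a common polynomial bound on expanding discs. Along a subsequence, $W^\nu$ converges weak-$*$ on bounded sets, and $Y^\nu_j\to y_j$ locally uniformly by \eqref{eq:interior}. The limits solve \eqref{eq:model}, and they vanish for $x_1<0$ by Lemma~\ref{lem:curve}(i). But $y_1(e_1)\neq0$, which contradicts Lemma~\ref{lem:model}.
\end{proof}

Flatness allows us to use the singular weight of Lemma~\ref{lem:carleman}(ii).

\begin{proof}[Proof of Theorem~\ref{thm:1}]
We keep the assumption $q\neq\tilde q$ and first show that \eqref{eq:nointerface} is impossible.

We replace $t$ by a regularized distance as in \cite{Lie}. Let $\gamma_s$ be the mollification of $\gamma$ at scale $s$, and define $d(x)>0$ for $x\in D$ near $0$ by $x_1=d+\gamma_d(x_2)$. For $s,|x_2|\le\rho$, the first derivatives of $\gamma_s(x_2)$ in $(s,x_2)$ are $O(\rho)$, and the second derivatives are $O(\rho/s)$. Near $0$ we therefore have $t/2\le d\le2t$, $d\le1$ and $|\nabla d-e_1|+d|\nabla^2d|\le\varepsilon$.

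Let $v=\partial_z^{2J+2}Y$, so that $Y_{J+1}=v(\cdot,0)$. By \eqref{eq:chain} and \eqref{eq:Ubounds} we have $|W|\le Cd^{-N}|Y_1|$. Since $N\le2J+1$, it follows that over $D$
\begin{equation}\label{eq:system}
\begin{aligned}
|\Delta Y_j|&\le C\big(|Y_j|+d^{-2j}|Y_1|+|Y_{j+1}|\big)\qquad(1\le j\le J),\\
|\Delta v|&\le C\big(|v|+d^{-2J-1}|Y_1|\big).
\end{aligned}
\end{equation}
Let $a$ be large and $K=a+3$. Apply Lemma~\ref{lem:flat}, and then Lemma~\ref{lem:decay} to the functions $\partial_z^{2j}Y$ at points of $\Sigma\times\R$. Near $0$, this shows that $v,Y_1,\dots,Y_{J+1}$ are $O(d^K)$. The Laplacians in \eqref{eq:system} are then $O(d^K)$ by \eqref{eq:UY} and \eqref{eq:chain}, and the corresponding gradients are $O(d^{K-1})$ by \eqref{eq:interior}.

Choose a cutoff $\chi$ supported in this neighbourhood. Lemma~\ref{lem:carleman}(ii) applies to $\chi v$ and $\chi Y_j$, $j\le J$, with any exponent between $a_0$ and $a$: remove the region $d<\delta$ by a smooth function of $d/\delta$, and let $\delta\to0$. Put
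\[
\NN_j=\|d^{\,2j-a}\,\E^{\tau\phi}\chi Y_j\|_{L^2(D\times\R)}\qquad(1\le j\le J+1).
\]
Below, $C$ is independent of $a$, $\chi$ and $\tau$, whereas the terms $O(\E^{-c\tau})$ may depend on $a$ and $\chi$.

For $1\le j\le J$, the exponent $a-2j-2$ and \eqref{eq:system} give
\[
a^{3/2}\NN_j\le C(\NN_j+\NN_1+\NN_{j+1})+O(\E^{-c\tau}).
\]
For $v$ we take the exponent $a-2J-3$ and put $f=d^{\,2J+3-a}\E^{\tau\phi}\chi v$. After absorbing the term $|v|$ in \eqref{eq:system}, we obtain
\[
a^{3/2}\|d^{-2}f\|+a^{1/2}\|d^{-1}\nabla f\|\le C\NN_1+O(\E^{-c\tau}).
\]
Since $d\le1$ does not depend on $z$, and $\int\E^{-2\tau z^2}\D z\le1$ for large $\tau$,
\[
\NN_{J+1}^2\le\int_Dd^{-2}|f(x,0)|^2\D x\le2\,\|d^{-2}f\|\,\|d^{-1}\nabla f\| .
\]
Hence $a\NN_{J+1}\le C\NN_1+O(\E^{-c\tau})$. Adding these inequalities gives
\[
a\sum_{j=1}^{J+1}\NN_j\le C\sum_{j=1}^{J+1}\NN_j+O(\E^{-c\tau}).
\]
Fix $a>2C$. Then $\NN_1=O(\E^{-c\tau})$ as $\tau\to\infty$, so $Y_1=0$ near $0$. Thus $W=0$ almost everywhere near $0$, contrary to \eqref{eq:star}.

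We have shown that the lowest height at which $q$ and $\tilde q$ differ is an interface of $q$. By Lemma~\ref{lem:dark}, it carries a dark contour. After Lemma~\ref{lem:phase}, the argument used only the differential equations and the compact support of $w$. It therefore applies equally after the reflection $z\mapsto-z$, and the greatest height at which the objects differ is a second interface of $q$ with a dark contour. This contradicts the hypothesis.
\end{proof}

The boundary of a nonempty bounded open set in the plane is uncountable, since it meets every ray from a fixed interior point. For the corollaries it is thus enough to show that $u$ has at most countably many zeros on each interface.

\begin{proof}[Proof of Corollary~\ref{cor:beam}]
By \eqref{eq:LS}, the total field $u_\zeta$ depends holomorphically on $\zeta$, locally in $C^1$. In view of Lemma~\ref{lem:generic}, we only have to exclude a point $X_0$ with $u_\zeta(X_0)=0$ for all $\zeta$. Let $u(\cdot\,;\omega)$ be the total field of the plane wave with direction $\omega$. Then
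\[
u_\zeta(X_0)=\frac1{4\pi}\int_{\mathbb S^2}u(X_0;\omega)\,\E^{-\I k\omega\cdot\zeta}\D\omega .
\]
At such a point, injectivity of the Fourier transform gives $u(X_0;\omega)=0$ for all $\omega$.

Let $\mathcal G$ solve $\mathcal G=g(\cdot-X_0)+T\mathcal G$. The operator $T$ is symmetric for the bilinear form $\int qf_1f_2$. Hence $4\pi$ times the far-field pattern of $\mathcal G$ in direction $-\omega$ equals
\[
\E^{\I k\omega\cdot X_0}+k^2\!\int q\,\E^{\I k\omega\cdot X}\,\mathcal G\D X=\E^{\I k\omega\cdot X_0}+k^2\!\int q\,u(X;\omega)\,g(X-X_0)\D X=u(X_0;\omega)=0 .
\]
By Rellich's lemma and unique continuation, $\mathcal G=0$ in $\R^3\setminus\{X_0\}$. This is impossible, since $T\mathcal G$ is bounded and $g$ is not.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plane}]
In (i), all interfaces belong to a fixed finite set of planes. The total field is holomorphic in $\lambda$ on the product of the upper half-planes. At every point it tends to the nonzero value of the plane wave as $\lambda\to0$, so Lemma~\ref{lem:generic} applies. In (ii), the norm of $T$ on $L^\infty(\R^3)$ is at most $k^2R^2\|q\|_\infty/2<1/2$. Hence $|u-p|<1=|p|$, and $u$ has no zeros.
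\end{proof}

\section{Conclusions}\label{S5}

Single-hologram uniqueness, found in \cite{Mar} for thin samples in the paraxial regime, extends to layered objects in the full scalar scattering model, subject to the condition on dark contours in Theorem~\ref{thm:1}. For each object this condition holds for almost every Gaussian beam. The exact model yields more than the approximate one: a single intensity image then fixes the heights of the interfaces and the refraction and absorption in every layer.

The axis of layering is assumed known, and the exceptional set of beams depends on the object. We do not know whether the condition on dark contours can be dropped. Our argument for crossing zeros uses the analyticity of $u$ in $z$, which is lost at a true interface. Lossless objects of large contrast under a prescribed plane wave are therefore covered only when that condition holds.

Finally, we have proved no stability estimate. The argument continues solutions from the detector to the sample and then from layer to layer, so the conditioning must be expected to deteriorate with the number of layers. Quantifying this loss, and extending the result to Maxwell's equations, would show how much depth information one exposure can provide in practice.

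\begin{thebibliography}{99}

\bibitem{Aron} Aronszajn N. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. {\em J. Math. Pures Appl.}, 36:235--249, 1957.

\bibitem{BL} Bl{\aa}sten E and Liu H. Recovering piecewise constant refractive indices by a single far-field pattern. {\em Inverse Problems}, 36:085005, 2020.

\bibitem{BPS} Bl{\aa}sten E, P\"aiv\"arinta L, and Sylvester J. Corners always scatter. {\em Comm. Math. Phys.}, 331:725--753, 2014.

\bibitem{Brady} Brady D J, Choi K, Marks D L, Horisaki R, and Lim S. Compressive holography. {\em Optics Express}, 17:13040--13049, 2009.

\bibitem{BK} Bukhgeim A L and Klibanov M V. Global uniqueness of a class of multidimensional inverse problems. {\em Soviet Math. Dokl.}, 24:244--247, 1981.

\bibitem{CF} Caffarelli L A and Friedman A. Partial regularity of the zero-set of solutions of linear and superlinear elliptic equations. {\em J. Differential Equations}, 60:420--433, 1985.

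\bibitem{CK} Colton D and Kress R. {\em Inverse Acoustic and Electromagnetic Scattering Theory}. Springer, fourth edition, 2019.

\bibitem{Des} Deschamps G A. Gaussian beam as a bundle of complex rays. {\em Electronics Letters}, 7:684--685, 1971.

\bibitem{DFL} Diao H, Fei X, and Liu H. Uncountably many smooth acoustic media with strictly convex supports sharing a nonzero far-field pattern for a single plane wave. arXiv:2612.41111.

\bibitem{EH} Elschner J and Hu G. Acoustic scattering from corners, edges and circular cones. {\em Arch. Ration. Mech. Anal.}, 228:653--690, 2018.

\bibitem{Gabor} Gabor D. A new microscopic principle. {\em Nature}, 161:777--778, 1948.

\bibitem{Han} Han Q. Singular sets of solutions to elliptic equations. {\em Indiana Univ. Math. J.}, 43:983--1002, 1994.

\bibitem{HKM} Hohage T, Karimi M, and M\"uller B. Holographic X-ray phase contrast imaging with partial coherence: uniqueness and reconstructions from intensity correlations. arXiv:2605.30146.

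\bibitem{HSV} Hu G, Salo M, and Vesalainen E V. Shape identification in inverse medium scattering problems with a single far-field pattern. {\em SIAM J. Math. Anal.}, 48:152--165, 2016.

\bibitem{Kli} Klibanov M V. Carleman estimates for global uniqueness, stability and numerical methods for coefficient inverse problems. {\em J. Inverse Ill-Posed Probl.}, 21:477--560, 2013. arXiv:1210.1780.

\bibitem{Lie} Lieberman G M. Regularized distance and its applications. {\em Pacific J. Math.}, 117:329--352, 1985.

\bibitem{Mar} Maretzke S. A uniqueness result for propagation-based phase contrast imaging from a single measurement. {\em Inverse Problems}, 31:065003, 2015.

\bibitem{MH} Maretzke S and Hohage T. Stability estimates for linearized near-field phase retrieval in X-ray phase contrast imaging. {\em SIAM J. Appl. Math.}, 77:384--408, 2017.

\bibitem{Nov} Novikov R G. A holographic uniqueness theorem. {\em Proc. Steklov Inst. Math.}, 325:218--223, 2024.

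\bibitem{Raines} Raines K S et al. Three-dimensional structure determination from a single view. {\em Nature}, 463:214--217, 2010.

\bibitem{Ser} Serra J. Regularity for fully nonlinear nonlocal parabolic equations with rough kernels. {\em Calc. Var. Partial Differential Equations}, 54:615--629, 2015.

\bibitem{SS} Sheppard C J R and Saghafi S. Beam modes beyond the paraxial approximation: a scalar treatment. {\em Phys. Rev. A}, 57:2971--2979, 1998.

\bibitem{Sim} Simon L. Schauder estimates by scaling. {\em Calc. Var. Partial Differential Equations}, 5:391--403, 1997.

\bibitem{Wil} Wilcox C H. A generalization of theorems of Rellich and Atkinson. {\em Proc. Amer. Math. Soc.}, 7:271--276, 1956.

\end{thebibliography}

\end{document}
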